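# Exact Bayesian Prediction from Private Synthetic Data: Matching Bounds under the Pitman–Yor Prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** A curator holds $n$ records modelled by a Pitman–Yor process, with discount in $[0,1)$ and non-atomic base measure, and releases $m\le n$ synthetic records. We call the release $r$-valid if the synthetic records and $r$ future real observations have exactly the joint law of a real sample under the prior. An analyst who treats such a release as real data obtains the correct $r$-step predictive distribution. For $\epsilon\in(0,1]$, we show that the smallest $\delta$ for which an $r$-valid release can be $(\epsilon,\delta)$-differentially private is of order
$$\frac mn\exp\Big\{-\Theta\Big(\frac{\epsilon n}{r(m+r)}\Big)\Big\},$$
with constants depending only on the two prior parameters. The lower bound holds for every mechanism. The upper bound is attained by a new mechanism, which is not claimed to be computationally efficient. Validity for all $r$ forces $\delta\ge m/n$, the level obtained by publishing $m$ randomly chosen raw records.

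**Key-words:** Differential Privacy, Synthetic Data, Pitman–Yor process, Posterior predictive distribution, Moment problem

## 1. Introduction

### 1.1. The problem of analysing synthetic data as real data

Synthetic data are most convenient when they can be analysed without reference to the way they were produced. In general this leads to a misspecified model (Wilde et al. (2021)). Räisä et al. (2023) recover the correct posterior asymptotically by combining many large synthetic datasets. Work on private sampling (Raskhodnikova et al. (2021), Cheu and Nayak (2024)) produces records whose law approximates that of real ones in total variation.

Lazzarini (2023, Section 6.1) aims at something stronger. That thesis releases a sample from the posterior predictive distribution of a Pitman–Yor (PY) process. It argues that the predictive distribution given the release is exactly the usual one, with the synthetic records in place of the private ones. Its privacy guarantees are specific to the dataset at hand. Menicucci et al. (2026) develop the proposal and prove a worst-case guarantee with $\delta=O(m/n)$ for the Dirichlet process.

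The argument for exactness treats private and synthetic records as conditionally i.i.d. given the population. This describes their joint law correctly. It does not describe their relation to the population, since a release depends on the population only through the private data. Once this is taken into account, the identity fails already for one future observation (Proposition 3.1). We ask whether some other private mechanism has the desired property, and for how many future observations.

### 1.2. Our contribution

We answer both questions, up to constants, for PY priors with discount in $[0,1)$ and non-atomic base measure (Theorem 3.1). For $\epsilon\le1$ and small $\delta\le n^{-2}$, an $r$-valid private release of $m$ records exists if and only if
$$r(m+r)\lesssim\frac{\epsilon n}{\log(1/\delta)}.$$
Three cases show how far the claim of the thesis can be taken.

- **One future observation.** Exactness is compatible with worst-case privacy for as many as order $\epsilon n/\log(1/\delta)$ records. For fixed $m$ and $\epsilon$, the parameter $\delta$ can be exponentially small in $n$, rather than of order $1/n$.
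- **Many future observations.** Even for one synthetic record, $r$ cannot exceed order $\sqrt{\epsilon n/\log(1/\delta)}$.
- **The whole posterior.** Validity for every $r$ requires $\delta\ge m/n$, whatever the value of $\epsilon$.

We know of no earlier exactly valid mechanism with $\delta=o(m/n)$ in this model, and of no earlier lower bound involving $r$.

Several ingredients are known. Group privacy limits the release of rare values, as in Desfontaines et al. (2022) and Dick et al. (2026). We combine it with a polynomial argument of Chebyshev–Markov–Stieltjes type (Szegő (1975)). Our mechanism starts from sampling and thresholding (Bharadwaj and Cormode (2022)), with a geometric threshold like that of Desfontaines et al. (2022). The new step is to cancel the resulting selection bias exactly. One lemma used for this adapts the commutation relation behind the up-down chains of Petrov (2009).

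### 1.3. Outline of the paper

Section 2 collects the background, and Section 3 states the main result. Section 4 proves the lower bound. Section 5 constructs the mechanism. Three technical lemmas are proved in Appendix A.

## 2. Background material

### 2.1. Differential privacy

Let $\mathbb X$ be a Polish space. A mechanism is a probability kernel $Q$ from $\mathbb X^n$ to $\mathbb X^m$. It is $(\epsilon,\delta)$-differentially private (Dwork et al. (2006)) if
$$Q(B\mid\mathbf x)\le e^\epsilon Q(B\mid\mathbf x')+\delta$$
for all measurable $B$ and all $\mathbf x,\mathbf x'$ differing in one coordinate. If they differ in at most $\kappa$ coordinates, iteration gives
$$Q(B\mid\mathbf x)\le e^{\kappa\epsilon}Q(B\mid\mathbf x')+\delta\kappa e^{(\kappa-1)\epsilon}.\tag{1}$$

We also use amplification by subsampling (Balle et al. (2018), Theorem 9). If an $(\epsilon_0,\delta_0)$-private mechanism is applied to $n_0$ records drawn without replacement from $n$, the result is private with parameters
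$$\Big(\log\big(1+\tfrac{n_0}{n}(e^{\epsilon_0}-1)\big),\ \tfrac{n_0}{n}\delta_0\Big).\tag{2}$$

### 2.2. Pitman–Yor process

Throughout, $\sigma\in[0,1)$, $\theta>-\sigma$, and $H$ is a non-atomic probability measure. The positive constants $c,C$ depend only on $(\sigma,\theta)$ and may change from line to line. We write $(a)_j=a(a+1)\cdots(a+j-1)$. The following facts can be found in Pitman (1996, 2006).

A random measure $\tilde p\sim\mathscr{PY}(\sigma,\theta,H)$ has the form $\sum_iW_i\delta_{\Phi_i}$, where the $\Phi_i$ are i.i.d. from $H$ and independent of the weights. Let $\mu_k$ be the marginal law of a sample of size $k$ from $\tilde p$, so that $\mu_1=H$. Given $k\ge1$ observations with distinct values $x_1^*,\dots,x_j^*$ and frequencies $n_1,\dots,n_j$, the next one has law
$$\frac{\theta+j\sigma}{\theta+k}H+\sum_{l=1}^j\frac{n_l-\sigma}{\theta+k}\delta_{x_l^*}.\tag{3}$$
The masses of these values, together with the remaining mass, have posterior law $\mathrm{Dir}(n_1-\sigma,\dots,n_j-\sigma,\theta+j\sigma)$.

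The mass of the first observed value has law $F=\mathrm{Beta}(1-\sigma,\theta+\sigma)$. Its distribution function satisfies
$$F(\tau)=\mathbb E\sum_iW_i\mathbb 1\{W_i\le\tau\},\qquad c\min(\tau,1)^{1-\sigma}\le F(\tau)\le C\tau^{1-\sigma}.\tag{4}$$

We call a function of several observations *invariant* if it depends only on which of them are equal. Under $\mu_k$ every such pattern has positive probability, and given the pattern the distinct values are i.i.d. from $H$. The conditional expectation of an invariant function given some of its arguments is again invariant.

## 3. Valid data release

We consider model (28) of Lazzarini (2023), with future real observations $Y_i$ added:
$$\tilde p\sim\mathscr{PY}(\sigma,\theta,H),\qquad X_1,\dots,X_n,Y_1,Y_2,\ldots\mid\tilde p\overset{\text{i.i.d.}}\sim\tilde p,\qquad \mathbf Z\mid\mathbf X,(Y_i),\tilde p\sim Q(\cdot\mid\mathbf X).$$
We write $\mathbf Y=(Y_1,\dots,Y_r)$.

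**Definition 3.1.** *The mechanism $Q$ is $r$-valid if $(\mathbf Z,\mathbf Y)\sim\mu_{m+r}$. It is $\infty$-valid if it is $r$-valid for every $r$.*

Equivalently, $\mathbf Z\sim\mu_m$ and the law of $\mathbf Y$ given $\mathbf Z$ is obtained by applying (3) to $\mathbf Z$. In particular, the analyst gets the first $r$ posterior moments of $\int f\,d\tilde p$ right for every bounded $f$. Validity refers to the prior, whereas privacy is required for all datasets.

**Proposition 3.1.** *Sampling $\mathbf Z$ from the posterior predictive distribution given $\mathbf X$ is not $1$-valid, for any $n,m\ge1$.*

*Proof.* Let $n_l$ be the frequencies in $\mathbf X$, and put $a_l=n_l-\sigma$ and $b=\theta+n>a_l$. Given $\mathbf X$, the variables $Z_1$ and $Y_1$ are independent with law (3). Hence
$$\mathbb P[Z_1=Y_1]=\mathbb E\sum_l\frac{a_l^2}{b^2}<\mathbb E\sum_l\frac{a_l(a_l+1)}{b(b+1)}\le\mathbb P[Y_1=Y_2].\qquad\square$$

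Let $\delta^*(n,m,r,\epsilon)$ be the infimum of the $\delta$ for which an $r$-valid, $(\epsilon,\delta)$-differentially private mechanism exists. Publishing $m$ records drawn without replacement is $\infty$-valid and $(0,m/n)$-private, so $\delta^*\le m/n$.

**Theorem 3.1.** *Let $\sigma\in[0,1)$, $\theta>-\sigma$, and let $H$ be non-atomic. There are $c,C>0$, depending only on $(\sigma,\theta)$, such that for all $1\le m\le n$, $r\ge1$ and $\epsilon\in(0,1]$,*
$$c\,\frac mn\exp\Big\{-\frac{C\epsilon n}{r(m+r)}\Big\}\le\delta^*(n,m,r,\epsilon)\le C\,\frac mn\exp\Big\{-\frac{c\epsilon n}{r(m+r)}\Big\}.$$
*Moreover, $\delta^*(n,m,\infty,\epsilon)=m/n$ for every $\epsilon>0$.*

**Corollary 3.1.** *In the same setting, let $\epsilon\in(0,1]$ and $0<\delta\le\min(c,n^{-2})$. An $r$-valid, $(\epsilon,\delta)$-private mechanism exists if $r(m+r)\le c\epsilon n/\log(1/\delta)$. None exists if $r(m+r)\ge C\epsilon n/\log(1/\delta)$.*

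*Proof.* Take logarithms in Theorem 3.1 and use $\sqrt\delta\le m/n\le1$. $\square$

Post-processing preserves privacy. The lower bound therefore also covers any private summary, in any format, from which $r$-valid records could be generated.

From now on, $\Lambda=r(m+r)$.

## 4. A lower bound for every mechanism

Let
$$L(\tau)=\mathbb E\,\#\{i:W_i\le\tau,\ \Phi_i\text{ appears in }\mathbf Z\}$$
be the expected number of released population values of mass at most $\tau$. Privacy bounds $L$ from above, and validity bounds it from below.

**Lemma 4.1.** *If $Q$ is $(\epsilon,\delta)$-private, then $L(\tau)\le\delta nF(\tau)\exp\{(e^\epsilon-1)n\tau\}$ for all $\tau>0$.*

*Proof.* Condition on the weights and on the indices of the atoms sampled in $\mathbf X$. Suppose atom $i$ is sampled $\kappa_i$ times, and replace those records by a fixed point of $\mathbb X$. The new dataset is independent of $\Phi_i$. Since $H$ is non-atomic, a release computed from it contains $\Phi_i$ with probability zero.

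By (1), the conditional probability that $\mathbf Z$ contains $\Phi_i$ is therefore at most $\delta\kappa_ie^{(\kappa_i-1)\epsilon}$. Given the weights, $\kappa_i$ is binomial and
$$\mathbb E\big[\kappa_ie^{(\kappa_i-1)\epsilon}\mid W_i\big]=nW_i\big(1+(e^\epsilon-1)W_i\big)^{n-1}.$$
Sum over $W_i\le\tau$ and use (4). $\square$

**Lemma 4.2.** *If $Q$ is $r$-valid, there is $\tau\in(0,C/\Lambda]$ with $L(\tau)\ge cmF(\tau)$.*

*Proof.* **Case $r=1$.** Validity fixes the expected mass missed by the release:
$$\mathbb P[Y_1\notin\mathbf Z]=\int(1-p)^mF(dp)\le Cm^{\sigma-1}.$$
Splitting the atoms in (4) into released and unreleased ones gives $F(\tau)\le\mathbb P[Y_1\notin\mathbf Z]+\tau L(\tau)$.

Put $\tau=A_0/m$, with $A_0$ a large constant. If $m\ge A_0$, then (4) gives $F(\tau)\ge2\mathbb P[Y_1\notin\mathbf Z]$, so $L(\tau)\ge mF(\tau)/(2A_0)$. If $m<A_0$, then $\tau>1$ and $L(\tau)\ge\mathbb P[Y_1=Z_1]=(1-\sigma)/(\theta+1)\ge cm$.

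**Case $r\ge2$.** Let $\mathcal S$ be the set of indices $i$ such that $Z_i$ occurs once in $\mathbf Z$. For every polynomial $g$ of degree at most $r$,
$$\mathbb E\sum_{i\in\mathcal S}g\big(\tilde p(\{Z_i\})\big)=m\int g(p)(1-p)^{m-1}F(dp).\tag{5}$$
Indeed, for $g(p)=p^j$ the left side is $\sum_i\mathbb P[i\in\mathcal S,\ Y_1=\dots=Y_j=Z_i]$. By validity it can be computed as if $\mathbf Z$ were a real sample, which gives the right side.

The measure $(1-p)^{m-1}F(dp)$ is a constant multiple of $p^{-\sigma}(1-p)^b\,dp$, where $b=\theta+\sigma+m-2>-1$. Put $\beta=3-\sigma$ and $d=\lfloor r/2\rfloor-1$. Let $J$ be the Jacobi polynomial of degree $d$ for the weight $p^\beta(1-p)^b$ on $[0,1]$, normalised by $J(0)=1$. By Szegő (1975, Chapter IV),
$$J(p)=\sum_{j=0}^d\frac{(-d)_j(d+\beta+b+1)_j}{(\beta+1)_j\,j!}p^j=\frac{p^{-\beta}(1-p)^{-b}}{(\beta+1)_d}\,\partial_p^d\big[p^{d+\beta}(1-p)^{d+b}\big].$$

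The first expression gives $|J(p)-1|\le e^{C\Lambda p}-1$. Thus $J(p)$ and $(1-p)^b$ are both at least $1/2$ on $[0,c/\Lambda]$, and
$$\int_0^1p^{1-\sigma}(1-p)^bJ^2\,dp\ge c\Lambda^{\sigma-2}.\tag{6}$$

The polynomial $(J-1)/p$ has degree less than $d$, so it is orthogonal to $J$. Using this and then integrating the second expression by parts $d$ times, we get
$$\int_0^1p^{2-\sigma}(1-p)^bJ^2\,dp=\int_0^1p^{\beta-1}(1-p)^bJ\,dp=\frac{d!\,\mathrm B(\beta,d+b+1)}{(\beta+1)_d}\le C\Lambda^{\sigma-3}.\tag{7}$$
The last step uses $\Gamma(x+\beta)\ge x^\beta\Gamma(x)$, together with $d+1\ge r/3$ and $d+b+1\ge c(m+r)$.

Now take $\tau=A_0/\Lambda$ and
$$g(p)=\frac p\tau\Big(1-\frac p\tau\Big)J(p)^2,$$
which has degree at most $r$. For a large enough constant $A_0$, (6) and (7) show that the right side of (5) is at least $cm\Lambda^{\sigma-1}$, and hence at least $cmF(\tau)$. On the other hand, $g(0)=0$, $g\le C$ on $(0,\tau]$, and $g\le0$ beyond $\tau$. The left side of (5) is therefore at most $CL(\tau)$. $\square$

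*Proof (Theorem 3.1, lower bounds).* For finite $r$, combine the two lemmas and use $e^\epsilon-1\le2\epsilon$.

If $Q$ is $\infty$-valid, (5) holds for all polynomials, and hence for all bounded measurable $g$. Taking $g=\mathbb 1_{(0,\tau]}$ gives $L(\tau)\ge m(1-\tau)^{m-1}F(\tau)$. Apply Lemma 4.1 and let $\tau\downarrow0$ to obtain $\delta\ge m/n$. $\square$

## 5. Our approach

We draw a subsample and retain part of it, almost never keeping a rare value. The retention rule is designed so that, conditionally on the subsample and on $\mathbf Y$, it is exactly a sequence of fair coin tosses. This would be exactly valid with unlimited input and a random output size. Fixing both sizes creates an exponentially small error, which one last biased coin removes.

### 5.1. The retention rule

Fix an integer $K\ge1$ and put $\rho=c_0/(rK)$, where $c_0>0$ is a small constant. Let $\mathrm{NB}(a)$ be the negative binomial law with masses $\rho^a(1-\rho)^k(a)_k/k!$, $k\ge0$. Its generating function is $\big(\rho/(1-(1-\rho)z)\big)^a$.

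**Lemma 5.1.** *If $c_0$ is small enough, depending only on $\sigma$, the following holds. For every integer $s\ge1$, every polynomial $f$ of degree at most $r$, and $k\sim\mathrm{NB}(s-\sigma)$,*
$$\mathbb E\big[|f(k)|;\,k<K+2s\big]\le2^{-s-1}\,\mathbb E\big[|f(k)|;\,k\ge K+2s\big].$$

Write $d=k-K-s$. For $k<K+2s$ define
$$h_s(k)=\begin{cases}2^{d-1},&d\le0,\\1-2^{-d-1},&0<d<s.\end{cases}$$
Consider the functional $f\mapsto\mathbb E[(1-h_s(k))f(k);\,k<K+2s]$ on polynomials of degree at most $r$. By Lemma 5.1, it has norm at most $2^{-s-1}$ with respect to $\mathbb E[|f(k)|;\,k\ge K+2s]$. By the Hahn–Banach theorem it equals $\mathbb E[\gamma_s(k)f(k);\,k\ge K+2s]$ for some sequence with $|\gamma_s|\le2^{-s-1}$.

Set $h_s(k)=1+\gamma_s(k)$ for $k\ge K+2s$. Then $\mathbb E[h_sf]=\mathbb E[f]$ for all these polynomials. The likelihood ratio of $\mathrm{NB}(a+j)$ to $\mathrm{NB}(a)$ is $\rho^j(a+k)_j/(a)_j$, a polynomial of degree $j$ in $k$. Therefore
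$$\mathbb E_{k\sim\mathrm{NB}(s+j-\sigma)}[h_s(k)]=1,\qquad j=0,\dots,r.\tag{8}$$

The *retention rule with parameters $(s,k)$* selects a subset of $s$ given positions. Each nonempty subset has probability $2^{-s}h_s(k)$, and the empty subset has probability $1-h_s(k)+2^{-s}h_s(k)$. Checking the ranges $d\le0$, $0<d<s$ and $d\ge s$ shows that these two numbers are within a factor $2$ of
$$2^{-s-\max(-d,0)}\qquad\text{and}\qquad2^{-\min(\max(d,0),\,s)},\tag{9}$$
respectively. In particular they are positive. For $s=0$ the empty subset has probability one, in agreement with (9).

### 5.2. The mechanism

Let
$$\ell=2m+r,\qquad M=A\ell,\qquad n_0=M+\lceil A'M/\rho\rceil,\qquad\chi(j)=\min(1,j/\ell).$$
The integer constants $A\ge4$ and $A'$, and an invariant function $w:\mathbb X^\ell\to[-1/4,1/4]$, are chosen in Section 5.3.

**Algorithm 1.** The input consists of $n_0$ records.

1. Put the records in a uniformly random order $u_1,\dots,u_{n_0}$. Independently draw $N\sim\mathrm{NB}(\theta+M+r)$.
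2. If $M+N>n_0$, set $R=\emptyset$. Otherwise, for each distinct value among $u_1,\dots,u_M$, let $s$ be its frequency there and $k$ its frequency among $u_{M+1},\dots,u_{M+N}$. Apply the retention rule to its $s$ positions, independently across values. Let $R\subseteq\{1,\dots,M\}$ be the set of selected positions.
3. Set $R^*=R$ with probability $\chi(|R|)$, and $R^*=\emptyset$ otherwise.
4. Let $\mathbf V$ list the records in the first $\min(\ell,|R^*|)$ positions of $R^*$. If needed, extend it to length $\ell$ by the rule (3), conditioning only on the entries of $\mathbf V$.
5. Split $\mathbf V=(\mathbf V^1,\mathbf V^2,\mathbf V^3)$ into parts of lengths $m,m,r$. Release $\mathbf V^2$ with probability $1/2+w(\mathbf V)$, and $\mathbf V^1$ otherwise.

Step 3 serves only to obtain the factor $m/n$, rather than $(m+r)/n$, in Theorem 3.1.

### 5.3. Exact validity

We need two properties of the prior.

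**Lemma 5.2.** *Consider three vectors of total length $t\ge1$, possibly with the first one empty. Let the first be a PY sample. Given it, draw the other two independently from its posterior predictive distribution. Their joint law has an invariant density with respect to $\mu_t$, bounded by $e^{Ct}$.*

Let $\mathcal I$ be the finite-dimensional space of invariant functions on $\mathbb X^{2m}\times\mathbb X^r$ that are symmetric in the last $r$ arguments, with the supremum norm. For $(\mathbf U,\mathbf Y',\mathbf Y)\sim\mu_{2m+2r}$, with parts of lengths $2m,r,r$, define
$$T\varphi(\mathbf u,\mathbf y)=\mathbb E[\varphi(\mathbf U,\mathbf Y')\mid\mathbf U=\mathbf u,\mathbf Y=\mathbf y].$$

**Lemma 5.3.** *The operator $T$ is invertible on $\mathcal I$, and $\|T^{-1}\|\le e^{C\ell}$.*

**Proposition 5.1.** *The constants $A,A'$, depending only on $(\sigma,\theta)$, and the function $w$ can be chosen so that Algorithm 1 is $r$-valid.*

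*Proof.* **Step 1: unlimited input.** Extend $u_1,\dots,u_{n_0}$ to an infinite sample from $\tilde p$. Let $\tilde R$ be the set obtained by applying the retention rule whatever the value of $N$. Thus $R=\tilde R$ outside the overflow event $O=\{M+N>n_0\}$.

Condition on $u_1,\dots,u_M$ and $\mathbf Y$. Suppose that the $l$th distinct value of $u_1,\dots,u_M$ has frequency $s_l$ there and $j_l\le r$ in $\mathbf Y$. The masses of these values are coordinates of a Dirichlet vector with parameters $s_l+j_l-\sigma$ and total parameter $\theta+M+r$.

Represent $N$ as a Poisson variable with mean $G(1-\rho)/\rho$, where $G\sim\mathrm{Gamma}(\theta+M+r,1)$ is independent. Multiplication by $G$ turns the Dirichlet coordinates into independent gamma variables. Hence the counts $k_l$ are independent, with laws $\mathrm{NB}(s_l+j_l-\sigma)$.

By (8), $\tilde R$ is a uniformly random subset of $\{1,\dots,M\}$, independent of $(u_1,\dots,u_M,\mathbf Y)$.

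**Step 2: the error from fixed sizes.** Since $\ell\le M/4$, Hoeffding's inequality gives $\mathbb P[|\tilde R|<\ell]\le e^{-M/8}$. The generating function of $N$ at $1+\rho/2$ gives
$$\mathbb P[O]\le2^{\theta+M+r}e^{-A'M/3}\le e^{-2M}$$
for a large enough constant $A'$.

Write $\mu=\mu_{\ell+r}$. On $\{|\tilde R|\ge\ell\}$, the first $\ell$ retained records and $\mathbf Y$ have sub-probability law $\mathbb P[|\tilde R|\ge\ell]\,\mu$. The part of this measure coming from $O$ is at most $2^M\mathbb P[O]\,\mu$. This follows from a union bound over the retained positions, since $N$ is independent of the observations.

The remaining contributions to the law of $(\mathbf V,\mathbf Y)$ come from $O$ and from $O^c\cap\{|\tilde R|<\ell\}$. On $O$, the vector $\mathbf V$ is drawn from the prior independently of $\mathbf Y$. By Lemma 5.2 this contributes at most $\mathbb P[O]e^{C\ell}\mu$. For the other event, drop the restriction $O^c$ and run steps 3 and 4 from $\tilde R$. The positions used are then independent of $(u_1,\dots,u_M,\mathbf Y)$, so Lemma 5.2 bounds the contribution by $e^{-M/8}e^{C\ell}\mu$.

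Consequently $(\mathbf V,\mathbf Y)$ has a density $1+\xi$ with respect to $\mu$, where
$$\eta:=\|\xi\|_\infty\le e^{(C-A/8)\ell}\tag{10}$$
and $C$ does not depend on $A$. The algorithm uses only equalities between records and fresh draws from $H$, so $\xi$ is invariant. It is symmetric in $\mathbf y$, because $\mathbf Y$ is exchangeable given the input.

**Step 3: cancelling the error.** In this step $\mathbb E_\mu$ denotes expectation with $(\mathbf V,\mathbf Y)\sim\mu$. The true marginal law of $\mathbf Y$ is $\mu_r$, so $\mathbb E_\mu[\xi\mid\mathbf Y]=0$. Put
$$a(\mathbf z,\mathbf y)=\tfrac12\sum_{i=1}^2\mathbb E_\mu[\xi\mid\mathbf V^i=\mathbf z,\mathbf Y=\mathbf y].$$
Then $|a|\le\eta$ and $\mathbb E_\mu[a(\mathbf V^1,\mathbf Y)\mid\mathbf Y]=0$. With $w=0$, the pair $(\mathbf Z,\mathbf Y)$ would have density $1+a$ with respect to $\mu_{m+r}$.

Let $D(\mathbf v^1,\mathbf v^2,\mathbf y)$ be the density, with respect to $\mu_{2m+r}$, of the law in which $\mathbf V^1$ and $\mathbf V^2$ are independent predictive samples given $\mathbf Y\sim\mu_r$. By Lemma 5.2, $D\in\mathcal I$ and $D\le e^{C\ell}$. Define an operator on $\mathcal I$ by
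$$T_\xi\varphi=\mathbb E_\mu[(1+\xi)\varphi(\mathbf V)\mid\mathbf V^1,\mathbf V^2,\mathbf Y].$$
We have $\|T_\xi-T\|\le\eta$. For $A$ large, (10) and Lemma 5.3 show that $T_\xi$ is invertible, with $\|T_\xi^{-1}\|\le2e^{C\ell}$. Set
$$w=T_\xi^{-1}\big[a(\mathbf v^1,\mathbf y)D(\mathbf v^1,\mathbf v^2,\mathbf y)\big].$$
Increasing the constant $A$ ensures $\|w\|_\infty\le1/4$.

Let $f$ be bounded and measurable, and write $f_i=f(\mathbf V^i,\mathbf Y)$ and $a_1=a(\mathbf V^1,\mathbf Y)$. The release satisfies
$$\mathbb E f(\mathbf Z,\mathbf Y)=\mathbb E_\mu\Big[(1+\xi)\Big(\frac{f_1+f_2}2+w(\mathbf V)(f_2-f_1)\Big)\Big]=\mathbb E_\mu[(1+a_1)f_1]+\mathbb E_\mu[Da_1(f_2-f_1)].$$
Conditional independence under $D$ gives $\mathbb E_\mu[Da_1f_2]=0$. Also $\mathbb E_\mu[Da_1f_1]=\mathbb E_\mu[a_1f_1]$. Hence $\mathbb Ef(\mathbf Z,\mathbf Y)=\int f\,d\mu_{m+r}$. $\square$

### 5.4. Privacy preserving theorem

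**Theorem 5.1.** *Algorithm 1 is $(\epsilon_0,\delta_0)$-differentially private, with $e^{\epsilon_0}=2^{13}$ and $\delta_0=3Am2^{-K}/n_0$.*

*Proof.* Call the list of records in the first $\min(2m,|R^*|)$ positions of $R^*$ the *head*. We first prove privacy of the head, conditionally on $N$. In case of overflow the head is empty for every input, so assume $M+N\le n_0$.

Let $\mathcal L(R\mid u)$ be the probability of selecting $R$ from the arrangement $u$. It has two properties.

- (i) If $u,u'$ differ in one position outside $R$, then $\mathcal L(R\mid u)\le2^8\mathcal L(R\mid u')$. At most two values are affected. For each, one of $s,k$ changes by one and the selected subset is unchanged. The exponents in (9) change by at most $2$, so each value contributes a factor at most $16$.
- (ii) For $t\in R$, $\mathcal L(R\mid u)\le4\mathcal L(R\setminus\{t\}\mid u)$. Nonempty subsets are equally likely, and by (9) none is more than four times as likely as the empty subset.

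Let $\mathbf x,\mathbf x'$ differ in one record, and let $t$ be its position after the random ordering. Let $s,k$ be the two frequencies of its value under $\mathbf x$. For a measurable set $B$, put $P'=\mathbb P[\text{head}\in B\mid\mathbf x']$. We split $\mathbb P[\text{head}\in B\mid\mathbf x]$ into three parts.

*(a) The head does not use position $t$.* Use the same ordering for both datasets. By (i), the sets $R\not\ni t$ contribute at most $2^8P'$.

For $R\ni t$, compare with $R\setminus\{t\}$ under $\mathbf x'$. By (i) and (ii), this costs a factor $2^{10}$. Removing $t$ cannot lower the probability that step 3 discards the set. If the set is kept, then $|R|>2m$, removing $t$ leaves the head unchanged, and $\chi(|R|)\le2\chi(|R|-1)$. These sets therefore contribute at most $2^{11}P'$.

*(b) The head uses position $t$, and $k\ge s$.* Choose uniformly one of the $k$ positions $t'\in\{M+1,\dots,M+N\}$ carrying the same value, and exchange $t$ and $t'$ in the ordering. The new arrangement of $\mathbf x'$ differs from the old arrangement of $\mathbf x$ only at $t'\notin R$. With the same $R$ it gives the same head, and (i) applies.

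The new ordering determines $t'$, $s$ and $k$. It arises from at most $s$ choices of $t$, each with weight $1/k$. Since $s/k\le1$, this part is at most $2^8P'$.

*(c) The head uses position $t$, and $k<s$.* Here $h_s(k)\le2^{-K}$, so
$$\mathbb P[t\in R,\ k<s]\le(M/n_0)2^{-K}.$$
Given this event and $|R|$, the rank of $t$ in $R$ is uniform, by symmetry of the first $M$ positions. The head then uses $t$ with probability at most $\chi(|R|)\,2m/|R|\le2m/\ell$. This part is at most $2Am2^{-K}/n_0$.

Adding the three parts,
$$\mathbb P[\text{head}\in B\mid\mathbf x]\le10\cdot2^8P'+2Am2^{-K}/n_0.$$
Let $Q^\circ$ be Algorithm 1 with $w=0$. Its output is a randomized function of the head, so it satisfies the same inequality. Since $|w|\le1/4$, the actual mechanism satisfies $\frac12Q^\circ\le Q\le\frac32Q^\circ$ at every input. The claim follows from $30\cdot2^8\le2^{13}$. $\square$

*Proof (Theorem 3.1, upper bound).* The definitions give $n_0\le CK\Lambda$. Put $K=\lfloor c\epsilon n/\Lambda\rfloor$, with $c$ so small that $CK\Lambda\le2^{-13}\epsilon n$.

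If $K=0$, the bound follows from $\delta^*\le m/n$. Otherwise, apply Algorithm 1 to $n_0$ records drawn without replacement. These form a sample from $\tilde p$, so the mechanism is $r$-valid by Proposition 5.1. By Theorem 5.1 and (2), it is $\big(\epsilon,\,3A(m/n)2^{-K}\big)$-differentially private. $\square$

## 6. Conclusions

Under a PY prior with $\sigma\in[0,1)$ and non-atomic base measure, private synthetic records can be treated as real data with no error in prediction, but only over a limited horizon. The exponent of the best $\delta$ has order $\epsilon n/(r(m+r))$. Heavier tails affect only the constants.

Three questions remain open.

- Can the bound be attained efficiently? Our correction $w$ solves a linear system indexed by set partitions, and we have not optimised the constants.
- How does the bound change when a prescribed error in the predictive distribution is allowed? Our lower bound is proved for exact validity.
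- What is the answer for the Dirichlet–Multinomial model on a known finite alphabet, where Lemma 4.1 does not apply?

## A. Appendix A - Additional proofs

*Proof of Lemma 5.1.* Put $a=s-\sigma\ge(1-\sigma)s$ and normalise $\mathbb E|f(k)|=1$. Expand
$$f(k)=\sum_{j=0}^rf_j\,\rho^j\frac{(a+k)_j}{(a)_j},\qquad\text{and set}\qquad P(\omega)=\sum_{j=0}^rf_j\omega^j.$$
The likelihood ratio formula of Section 5.1 gives
$$\mathbb E[f(k)z^k]=\omega^aP(\omega),\qquad\omega=\frac\rho{1-(1-\rho)z},\qquad|z|\le1.$$

As $z$ ranges over the closed unit disc, $\omega$ ranges over the disc with diameter $[\rho/(2-\rho),1]$. For $c_0\le1/3$, this contains the disc with diameter $[1/(2r+1),1]$. On the smaller disc, $|P|\le(3r)^a$.

Enlarging the radius of a disc by a factor $\lambda\ge1$ increases the maximum modulus of a polynomial of degree at most $r$ by a factor at most $\lambda^r$. This is the maximum principle applied to the reversed polynomial. With $\lambda=1+2/r$, the enlarged disc contains $\{|\omega|\le1/(2r+1)\}$. Cauchy's estimate then gives $|f_j|\le e^2(3r)^{a+j}$.

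For $k<K+2s$ we have
$$\frac{(a+k)_j}{(a)_j}\le\Big(1+\frac ka\Big)^j\le\Big(\frac{4K}{1-\sigma}\Big)^j.$$
If $c_0\le(1-\sigma)/24$, summing a geometric series yields $|f(k)|\le2e^2(3r)^a$ for these $k$. The generating function at $z=e^{-1/K}$ gives $\mathbb P[k<K+2s]\le e^{3s}(2K\rho)^a$. Hence
$$\mathbb E\big[|f(k)|;\,k<K+2s\big]\le2e^{2+3s}(6c_0)^a\le\big(2e^5(6c_0)^{1-\sigma}\big)^s\le2^{-s-2}$$
for small $c_0$. The complementary expectation is then at least $1/2$, which proves the lemma. $\square$

*Proof of Lemma 5.2.* Under both laws, the distinct values are i.i.d. from $H$ given the pattern, and the first two vectors have the same distribution. It suffices to compare the probabilities of a pattern that is possible under the conditionally independent law.

Generate the third vector one coordinate at a time by (3). Conditioning also on the second vector can only increase the relevant numerator, and it gives a denominator at most $\theta+t$. Without the second vector, the denominator at step $i$ is at least $(1-\sigma)i/2$, unless $i=1$ and the first vector is empty. In that exceptional case the step has probability one, while under $\mu_t$ it has probability at least $(\theta+\sigma)/(\theta+t)$.

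Thus the ratio at step $i$ is at most $Ct/i$. If the third vector has length $j$, the product of these ratios is at most $(Ct)^j/j!\le e^{Ct}$. $\square$

*Proof of Lemma 5.3.* Fix $\varphi\in\mathcal I$. We condition on $\mathbf U=\mathbf u$ throughout, omit it from the notation, and put $\theta'=\theta+2m$. Let
$$\varphi_j(y_1,\dots,y_j)=\mathbb E[\varphi(\mathbf Y)\mid Y_1=y_1,\dots,Y_j=y_j].$$
These functions are symmetric, invariant jointly with $\mathbf u$, and bounded by $\|\varphi\|_\infty$.

Let $\mathbf v$ have length $j<r$, let $\mathbf v'$ have length $b$, and let $Y$ be the next observation after $(\mathbf u,\mathbf v,\mathbf v')$. We claim that
$$(\theta'+j+b)\,\mathbb E[\varphi_{j+1}(\mathbf v,Y)\mid\mathbf v,\mathbf v']=(\theta'+j)\varphi_j(\mathbf v)+\sum_{i=1}^b\varphi_{j+1}(\mathbf v,v_i').\tag{11}$$
Indeed, adding $\mathbf v'$ raises the numerator in (3) of each value of $(\mathbf u,\mathbf v)$ by its frequency in $\mathbf v'$. By comparing total masses, the same holds for the complement of these values. By invariance, $\varphi_{j+1}(\mathbf v,\cdot)$ is constant on that complement. This proves (11).

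For $i+t\le r$, let $G(i,t)$ be the average, over subsets $I\subseteq\{1,\dots,r\}$ of size $i$, of
$$\mathbb E[\varphi_{i+t}(\mathbf y_I,Y_1',\dots,Y_t')\mid\mathbf Y=\mathbf y].$$
For $i+t<r$, apply (11) with $\mathbf v=(\mathbf y_I,Y_1',\dots,Y_t')$ and $\mathbf v'=\mathbf y_{I^c}$, and average. We obtain
$$(r-i)G(i+1,t)=(\theta'+r+t)G(i,t+1)-(\theta'+i+t)G(i,t).$$
Iterating expresses $\varphi=G(r,0)$ as a linear combination of $G(0,0),\dots,G(0,r)$. The absolute values of the coefficients sum to at most
$$\frac{(2\theta'+4r)^r}{r!}\le e^{2\theta'+4r}\le e^{C\ell}.$$

Each $G(0,t)$ is the image under $T$ of the symmetrisation of $\varphi_t(y_1,\dots,y_t)$ over $r$ arguments. Hence $\varphi$ has a preimage in $\mathcal I$ of norm at most $e^{C\ell}\|\varphi\|_\infty$. Since $\mathcal I$ is finite-dimensional, $T$ is invertible with the stated bound. $\square$
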